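# Linear Compression for Sparse Aggregation: When Does Distortion Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ clients holds a $k$-sparse vector in $\{0,\dots,q\}^d$, and a server needs their average within $\ell_1$ distortion $D$. By discarding small entries, a client can communicate as if its sparsity were $k-D/q$. We ask whether a *linear* encoder, such as a sketch or a syndrome, can obtain the same saving.

For zero error and $kq\le d$, it cannot. Over all abelian groups and all decoders, the optimal cost per client is $k\log(dr/k)+O(k\log\log(4q/r))$ bits, where $r=\lceil q-D/k\rceil$. Distortion thus shrinks the effective alphabet and leaves the sparsity unchanged. Improving on the all-zero estimate by one percent costs as much as lossless transmission, up to $O(k)$ bits.

We also identify two regimes in which a saving returns. For large fixed $d$ and $q\to\infty$, the optimal distortion of $m\le 2k$ fixed integer measurements is $(k-m/2)q$ to first order. For fixed $q$ and large $k$, random linear encoders obtain the full first-order saving at error probability $2^{-o(k)}$, and none at error probability $4^{-k}$.

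## I. Introduction

Clients in a distributed learning system often hold sparse, high-dimensional updates, of which the server needs only an approximate average. Fan, Ye, and Yeung [1] studied the resulting tradeoff between communication and $\ell_1$ distortion. Their covering scheme keeps the largest entries of each local model and uses about $\lceil k-D/q\rceil\log(dq)$ bits per client. They interpret $k-D/q$ as an effective sparsity. Ye and Fan [2] later determined the leading term of the optimal cost for $q=1$, allowing randomized and client-specific encoders.

The other schemes in [1] use Reed–Solomon syndromes [3], Count Sketch [4], and Count-Min Sketch [5]. These maps are linear, so their outputs can be updated incrementally and added across clients. To reach the effective sparsity, [1] truncates the model before applying them, which destroys linearity. It also suggests that linearity may explain a factor of two between the lossless costs of the syndrome and covering schemes.

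This raises a question that, to our knowledge, has not been studied: *how much of the saving from distortion is available to an encoder that is linear from end to end?* The converses in [1] and [2] cannot answer it, because they also apply to the covering scheme.

Our main result is a converse for linear encoders. If such an encoder gives a slightly useful estimate on every input, it must retain almost all of a typical input, including the low-order bits of the values. A reduction modulo a suitable integer nearly matches this converse. We then show how the answer changes at very high resolution and under randomization.

Section II states the model, and Section III reviews the closest earlier work. Section IV summarizes the results. Sections V and VI contain the schemes and the converses, and Section VII lists what remains open.

We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, and $(y)^+=\max\{y,0\}$. The $j$-th entry of $x$ is $x(j)$, and $\mathbf 1_P$ is the indicator vector of a set $P$. For a random variable $F$, let $\|F\|_{L^p}=(\mathbb E|F|^p)^{1/p}$. Logarithms are binary.

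## II. Problem Formulation

As in [1], client $i\in[n]$ holds an arbitrary vector $X_i$ in
$$\mathcal X_{d,k,q}=\{x\in[0:q]^d:\|x\|_0\le k\},\qquad 1\le k\le d,$$
and the server estimates $U=\frac1n\sum_iX_i$. We will use the standard bound
$$\log|\mathcal X_{d,k,q}|\le k\log(edq/k).\tag{1}$$

An encoder is *linear* if
$$\mathcal E(x)=\sum_{j=1}^d x(j)\,a_j,\qquad x\in\mathbb Z^d,$$
for some elements $a_1,\dots,a_d$ of an abelian group $G$. This includes real and integer matrices, modular counters, and syndromes over prime fields. The message alphabet is $\mathcal Y=\mathcal E(\mathcal X_{d,k,q})$.

All clients use the same encoder. The decoder is an arbitrary function of the $n$ messages. Both may depend on a shared random seed. A scheme is $(D,\delta)$-accurate if its output satisfies $\Pr(\|\hat U-U\|_1\le D)\ge1-\delta$ for every tuple of inputs.

Let $R(D,\delta)$ be the least value of $\max_{\text{seed}}\log|\mathcal Y|$ over $(D,\delta)$-accurate linear schemes. The total communication cost is then $n\lceil R(D,\delta)\rceil$. When $\delta=0$, some seed works for all of the finitely many inputs, so we may assume that the scheme is deterministic.

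The all-zero estimate has distortion at most $kq$. We therefore assume $0\le D<kq$ and put
$$r=\lceil q-D/k\rceil\in[q],\qquad\text{so that}\qquad k(q-r)\le D<k(q-r+1).\tag{2}$$

**Remark 1.** Charging $\log|\mathcal Y|$ lets a client compress its sketch losslessly before sending it. Every lower bound on $R$ also applies to the uncompressed length $\log|G|$.

## III. Preliminary and Background

**Linear Lossy Compression:** For a Bernoulli source under average Hamming distortion, the best binary linear encoder describes a fraction of the coordinates losslessly and ignores the rest. Ancheta [6] proved this for an unbiased source, and Wu [7] proved it in general, answering a question of Massey. In that setting the rate decreases linearly with the distortion. We will see that a guarantee for every input changes the answer.

**Compressive Sensing:** Packing arguments give lower bounds for approximate sparse recovery up to constant factors [8]. Exact recovery of nonnegative $k$-sparse vectors from about $2k$ real measurements is classical and is tied to cyclic polytopes [9]. Our high-resolution result determines what fewer measurements can do.

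**Forbidden Equations:** A set of integers is a weak $B_k$-set if no two disjoint $k$-subsets have the same sum. Ruzsa [10] bounded the size of such sets using moments of exponential sums. Timmons [11] and Schoen and Shkredov [12] improved his bound. Similarly, a binary linear code of length $d$ with no word of weight $2k$ has redundancy at least $k\log d-O(1)$ for fixed $k$ [13].

For $q=1$ and fixed $k$, the leading term $k\log d$ of our zero-error converse is implicit in these works, for the groups they treat. We take the moment approach from them. However, they exclude a single equation and give no term that grows with $q$. Our main task is to show that the *values* must also be paid for, although the distortion constraint directly excludes only collisions between distant vectors.

## IV. Main Results

Theorems 1 and 4 show that, whenever $kq\le d$,
$$k\log\frac{dr}{k}-26k\;\le\;R(D,0)\;\le\;k\log\frac{dr}{k}+k\log\log\frac{2q}{r}+O(k).\tag{3}$$
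The implied constant is absolute, and $k$ and $q$ may grow with $d$. For a linear encoder, distortion therefore replaces $q$ by about $q-D/k$ and does not reduce $k$.

In particular, if $D\le(1-\epsilon)kq$, then (1) and (3) give
$$R(D,0)\ge\log|\mathcal X_{d,k,q}|-k\log(1/\epsilon)-28k.$$
For fixed $\epsilon$, a linear encoder saves only a constant number of bits per nonzero entry over lossless coding.

Some restriction on $q$ is necessary in (3). For $A\in\mathbb Z^{m\times d}$, let $D_A(q)$ be the least zero-error distortion attainable with the encoder $x\mapsto Ax$. Theorems 2 and 5 show that, for $1\le m\le2k$ and $d\ge d_0(k)$,
$$\inf_{A\in\mathbb Z^{m\times d}}\ \limsup_{q\to\infty}\frac{D_A(q)}q=k-\frac m2.\tag{4}$$
So at high resolution, each unit of effective sparsity costs exactly two measurements. This is the factor that [1] obtains from truncation followed by a Reed–Solomon syndrome. It can be attained without truncation, and no fixed matrix improves it.

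Finally, fix $q$ and $\epsilon\in(0,1)$, let $D=(1-\epsilon)kq$, and let $k\to\infty$ and $d/k\to\infty$. Corollary 1 shows that, uniformly in $n$,
$$\frac{R(D,\delta)}{k\log(d/k)}\longrightarrow\begin{cases}\epsilon&\text{if }\delta\le1/2\text{ and }\log(1/\delta)=o(k),\\[2pt]1&\text{if }\delta\le4^{-k}.\end{cases}\tag{5}$$

## V. Achievable Communication Cost

In each scheme, the server estimates every local model separately and averages the estimates. By the triangle inequality, the aggregate error is at most the average local error.

### A. Modular Reduction

A linear encoder can discard the high-order part of each entry. We choose a modulus that leaves every value close to $q$ visible.

**Theorem 1.** *For all $d,k,q$ and $0\le D<kq$,*
$$R(D,0)\le k\log(dr/k)+k\log\log(2q/r)+O(k).$$

*Proof.* Let $M$ be the least positive integer with $(q\bmod M)\ge r$. Then $2\le M\le q+1$. Encode $x$ as $x\bmod M\in\mathbb Z_M^d$.

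If $M=q+1$, this is lossless. Otherwise $r\le(q\bmod M)<q/2$. The decoder then outputs $q/2$ where the residue is nonzero, and $0$ elsewhere. An entry with nonzero residue has error at most $q/2\le q-r$. An entry with zero residue is at most $q-(q\bmod M)\le q-r$. Errors occur only on the support of $x$, so their sum is at most $k(q-r)\le D$.

By (1), the cost is at most $k\log(ed(M-1)/k)$. It remains to bound $M$. A prime $p$ with $r<p<M$ divides one of $q,q-1,\dots,q-r+1$ and does not divide $r!$. Hence it divides $\binom qr$. For $M\ge3$, Chebyshev's estimates give an absolute constant $c>0$ with
$$2^{c(M-1)}\le\prod_{p<M}p\le4^r\binom qr\le(4eq/r)^r.$$
Thus $M-1=O(r\log(2q/r))$, which also holds for $M=2$. ∎

**Example 1.** If $q=255$ and $D=248k$, then $r=7$ and $M=8$. The encoder keeps the three lowest bits of each entry. Any entry that disappears is at most $248$.

### B. Scaled Vandermonde Measurements

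The next encoder gives the coordinates widely separated weights. Its overhead depends on $d$ but not on $q$.

**Theorem 2.** *Let $1\le m\le2k$ and $0<\eta\le1/2$. There is a matrix $A\in\mathbb Z^{m\times d}$ such that, for every $q$,*
$$D_A(q)\le(k-m/2+2\eta k)\,q.$$

*Proof.* Let $B=1+\lceil d^{m-1}/\eta\rceil$, and let column $j$ of $A$ be $B^j(1,j,\dots,j^{m-1})^{\mathsf T}$. This matrix has the following property.

(P) *If $z\in[-q,q]^d$, $Az=0$, and $z$ has fewer than $m$ nonzero entries at indices greater than $j$, then $|z(j)|\le\eta q$.*

To see this, let $f$ be the monic polynomial whose roots are those indices. Its degree is less than $m$, so $\sum_iz(i)B^if(i)=0$. Since $|f(j)|\ge1$ and $|f(i)|\le d^{m-1}$ on $[d]$,
$$|z(j)|B^j\le qd^{m-1}\sum_{i<j}B^i\le\eta qB^j.$$

*The decoder.* Let $\mathcal F$ be the set of models consistent with a message. We construct an estimate $c$ by scanning $j=d,d-1,\dots,1$. We maintain a set $Z$ of scanned indices, initially empty.

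Before each step, let $b(x)$ be the number of scanned indices in $\operatorname{supp}(x)\setminus Z$. Let $x^*$ minimize $b$ on $\mathcal F$, and put $\beta=b(x^*)$. Call $x\in\mathcal F$ *active* if
$$|Z|+\beta+b(x)<m.$$
The step at index $j$ is as follows.

- Suppose active vectors exist and all of them are nonzero at $j$. Add $j$ to $Z$. Set $c(j)=x^*(j)$ if every vector of $\mathcal F$ was active at the start of the step, and set $c(j)=q/2$ otherwise.
- In all other cases, set $c(j)=0$.

The quantities $|Z|$, $\beta$, and $b(x)$ never decrease, so an inactive vector stays inactive. Let $\alpha$ be the final size of $Z$. An index can be added only when $|Z|+2\beta<m$. Considering the last addition gives
$$\alpha\le m-2\beta_0\quad\text{if some index is added while }\beta\ge\beta_0.\tag{6}$$

Suppose $x$ is active at step $j$. Applying (P) to $x-x^*$ gives $|x(j)-x^*(j)|\le\eta q$. If $j$ is not added, some active vector vanishes at $j$, so $x(j)\le2\eta q$. The error of $x$ at $j$ is therefore zero if $x(j)=0$. Otherwise it is at most $q/2$ when the rule $c(j)=q/2$ is used, and at most $2\eta q$ under the other rules.

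**Case 1: $x$ becomes inactive.** Let $\alpha_0,\beta_0,b_0$ be the values of $|Z|,\beta,b(x)$ when this first happens. At that time $Z\subseteq\operatorname{supp}(x)$, so exactly $\alpha_0+b_0$ nonzero entries of $x$ have been scanned. Thus
$$\alpha_0+b_0\le k,\qquad\alpha_0+\beta_0+b_0\ge m,\qquad b_0\ge\beta_0.\tag{7}$$
Every later addition to $Z$ uses the value $q/2$. Hence
$$\frac{\|x-c\|_1}{q}\le2\eta k+\frac{\alpha_0}2+(k-\alpha_0-b_0)+\frac{\alpha-\alpha_0}2=2\eta k+k-\Big(\alpha_0+b_0-\frac\alpha2\Big).$$
If $\alpha=\alpha_0$, the last bracket is $(\alpha_0+2b_0)/2\ge m/2$ by (7). If $\alpha>\alpha_0$, it is at least $(m-\beta_0)-(m-2\beta_0)/2=m/2$ by (6) and (7).

**Case 2: $x$ is active at every step.** If the rule $c(j)=q/2$ is never used, the error is at most $2\eta kq$. Otherwise, an index is added after some other vector has become inactive. For that vector, (7) gives $\beta_0\ge m-k$. Then $\alpha\le2k-m$ by (6), and the error is at most $(2\eta k+k-m/2)q$. ∎

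The entries of $Ax$ lie in $[0:kqB^dd^{m-1}]$. For fixed $d,k,\eta$, the cost is therefore at most $m\log q+O(1)$. Taking $m<k$ and $\eta$ small shows that the lower bound in (3) fails for very large $q$.

### C. Combining Subsampling and Hashing

Random subsampling is a standard tool in distributed mean estimation [14], and the next scheme parallels the time sharing in [6], [7]. We include it to establish (5).

**Theorem 3.** *Fix $q$ and $\epsilon\in(0,1)$, and let $D=(1-\epsilon)kq$. If $k\to\infty$, $d/k\to\infty$, and $\log(1/\delta)=o(k)$, then $R(D,\delta)\le(\epsilon+o(1))k\log(d/k)$, uniformly in $n$.*

*Proof.* Fix $0<\gamma<(1-\epsilon)/3$ and a prime $p\in(q,2q]$. Let $k'=\lfloor(\epsilon+3\gamma)k\rfloor$, and let $w$ be the least integer with $p^w\ge4|\mathcal X_{d,k',q}|/(\gamma\delta)$.

The seed retains each coordinate independently with probability $\epsilon+2\gamma$. The retained vector is multiplied by a uniform matrix in $\mathbb F_p^{w\times d}$. The decoder returns the unique matching vector of $\mathcal X_{d,k',q}$ if there is one, and zero otherwise.

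By Hoeffding's inequality, except with probability $2e^{-2\gamma^2k}$, the retained part is $k'$-sparse and the discarded part has norm at most $D-\gamma kq$. A false match has probability at most $\gamma\delta/4$. For large $k$, each client therefore fails with probability at most $\gamma\delta/2$.

By Markov's inequality, with probability at least $1-\delta$, at most a fraction $\gamma/2$ of the clients fail. A failing client has error at most $2kq$, so the average error is then at most $D$. By (1), the cost is at most $(\epsilon+3\gamma)k\log(d/k)+O(k)$. Now let $\gamma\to0$. ∎

## VI. Converse for Linear Encoders

If every client holds the same vector $x$, then $U=x$. Consequently, for a zero-error scheme and $x,x'\in\mathcal X_{d,k,q}$,
$$\mathcal E(x)=\mathcal E(x')\quad\Longrightarrow\quad\|x-x'\|_1\le2D.\tag{8}$$

### A. Zero Error

**Theorem 4.** *For all $d,k,q$ and $0\le D<kq$,*
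$$R(D,0)\ge k\log\frac{dr}k-k\Big(\log\frac{kq}d\Big)^+-26k.$$

Call an interval $I$ of positive integers *free* if $\mathcal E(x)\ne\mathcal E(x')$ whenever $x$ and $x'$ have disjoint supports of size exactly $k$ and all their nonzero entries lie in $I$. By (2) and (8), the interval
$$W=[q-r+1:q]$$
is free. This is the only consequence of accuracy that we use. By linearity, $I$ is also free whenever $tI\subseteq W$ for some positive integer $t$.

We first convert freeness into a moment inequality. That inequality contains a term measuring how often small changes of the values go undetected. We control this term by induction over free intervals at smaller scales.

Let $e_N$ denote the elementary symmetric polynomial of degree $N$.

**Lemma 1.** *Let $z_1,\dots,z_d$ be complex numbers of modulus at most $1$, and put $s=\sum_jz_j$ and $v=\sum_j|z_j|^2$. Suppose $N\ge1$, $\rho\ge2N$, and $\rho^2\ge2Nv$. Then:*

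*(i) $N!\,|e_N(z)|\le(|s|+\rho)^N$.*

*(ii) If the $z_j$ are real and $N$ is even, then $N!\,e_N(z)\ge(s/2)^N-(4\rho)^N$.*

*Proof.* Write $E_h=h!\,e_h(z)$, with $E_0=1$. Every power sum of degree at least two has modulus at most $v$. Newton's identities therefore give, for $0\le h<N$,
$$|E_{h+1}-sE_h|\le v\sum_{i=1}^hN^i|E_{h-i}|.\tag{9}$$
For every $\lambda\ge\rho$, we also have
$$v\sum_{i\ge1}(N/\lambda)^i\le2Nv/\lambda\le\rho.\tag{10}$$
With $\lambda=|s|+\rho$, induction using (9) and (10) gives $|E_h|\le\lambda^h$. This proves (i).

For (ii), replacing $z$ by $-z$ lets us assume $s\ge0$. First suppose $s\ge2\rho$, and take $\lambda=s/2$. If $E_{i+1}\ge\lambda E_i$ for all $i<h$, then $0<E_{h-i}\le\lambda^{-i}E_h$. By (9) and (10),
$$E_{h+1}\ge(s-\rho)E_h\ge\lambda E_h.$$
Hence $E_N\ge(s/2)^N$.

If $s<2\rho$, then (i) gives $E_N\ge-(3\rho)^N\ge\rho^N-(4\rho)^N\ge(s/2)^N-(4\rho)^N$. ∎

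We may assume that $a_1,\dots,a_d$ generate $G$. Let $\chi$ be a Haar-random character of $G$. Then $\mathbb E\chi(g)$ equals $1$ for $g=0$ and equals $0$ otherwise. For an interval $I$, define the random variables
$$z_j^I=\frac1{|I|}\sum_{u\in I}\chi(ua_j),\qquad S_I=\sum_{j=1}^dz^I_j,\qquad V_I=\sum_{j=1}^d|z_j^I|^2.$$

**Lemma 2.** *If $I$ is free, then $\|S_I\|_{L^{2k}}^2\le512k\,(\|V_I\|_{L^k}+4k)$.*

*Proof.* Let $\zeta$ be uniform on the unit circle and independent of $\chi$. Put $t_j=\operatorname{Re}(\zeta z_j^I)$. Averaging over $\zeta$ gives
$$\mathbb E_\zeta\,e_{2k}(t)=4^{-k}\sum_{P,Q}\ \prod_{j\in P}z_j^I\prod_{j\in Q}\overline{z_j^I},$$
where $(P,Q)$ ranges over ordered pairs of disjoint $k$-sets. The expectation of a summand over $\chi$ is the probability that two vectors supported on $P$ and $Q$, with independent uniform values in $I$, have the same encoding. This probability is zero, so $\mathbb E\,e_{2k}(t)=0$.

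Apply Lemma 1(ii) to $t$, with $N=2k$ and $\rho^2=4k(V_I+4k)$. Taking expectations gives
$$4^{-k}\,\mathbb E(\operatorname{Re}\zeta S_I)^{2k}\le(64k)^k\,\mathbb E(V_I+4k)^k.$$
By Jensen's inequality, $\mathbb E_\zeta(\operatorname{Re}\zeta S_I)^{2k}\ge(|S_I|^2/2)^k$. Taking $k$-th roots and using the triangle inequality proves the lemma. ∎

The bound in Theorem 4 is at most $2k\log(d/k)-26k$, which is negative for $d<8k$. We therefore assume $d\ge8k$. Set
$$\theta=\min\Big\{\frac12,\frac d{2^{14}kq}\Big\},\qquad L=\lceil\theta r\rceil.$$
Then $L\le r$ and $4kL\le4k+4k\theta q\le d$.

**Lemma 3.** *Every free interval $I$ of length $\ell\le L$ satisfies*
$$\|V_I\|_{L^k}\le3d/\ell,\qquad\|S_I\|_{L^{2k}}^2\le2^{11}kd/\ell.\tag{11}$$

*Proof.* Let $T_h=\sum_{u=1}^h\sum_{j=1}^d\chi(ua_j)$. Expanding the squares in $V_I$ gives
$$\ell^2V_I=\ell d+2\operatorname{Re}\sum_{h=1}^{\ell-1}T_h.\tag{12}$$
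Suppose that $\|T_h\|_{L^{2k}}\le d$ for all $1\le h<\ell$. Then (12) gives the first bound in (11). The second follows from Lemma 2 and $4k\le d/\ell$. It therefore suffices to prove
$$\|T_h\|_{L^{2k}}\le d\qquad\text{for }1\le h<L.\tag{13}$$

For an integer $1\le b\le r/2$, consider
$$I_b=\big[\,b-\lfloor rb/(2q)\rfloor:b\,\big]\subseteq[b].$$
Let $t=\lfloor q/b\rfloor$. Then $q-r/2<tb\le q$ and $t\lfloor rb/(2q)\rfloor\le r/2$. Thus $tI_b\subseteq W$, and $I_b$ is free. Moreover, $|I_b|\ge ru/(2q)$ for every $u\in I_b$.

We prove (13) by strong induction on $h$. Since $h<L$, we have $h<\theta r\le r/2$. Starting with $I_h$ and moving downward, partition $[h]$ into intervals of the form $I_b$. Each piece $I$ is free and has length at most $h$. The induction hypothesis therefore gives (11) for each piece, and no hypothesis is needed when $h=1$.

Since $T_h=\sum_I|I|S_I$, it follows that
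$$\begin{aligned}\|T_h\|_{L^{2k}}&\le\sqrt{2^{11}kd}\,\sum_I\sqrt{|I|}\;\le\;\sqrt{2^{11}kd}\,\sum_{u=1}^h\sqrt{\frac{2q}{ru}}\\&\le\sqrt{2^{14}kdq\,h/r}\;\le\;\sqrt{2^{14}kdq\,\theta}\;\le\;d.\end{aligned}$$
The second inequality writes $\sqrt{|I|}$ as $\sum_{u\in I}|I|^{-1/2}$. This proves (13). ∎

*Proof of Theorem 4.* The interval $I=[q-L+1:q]\subseteq W$ is free. Let $X$ and $X'$ be independent and uniform among vectors with exactly $k$ nonzero entries, all in $I$. Then $\mathbb E_X\,\chi(\mathcal E(X))=e_k(z^I)/\binom dk$. By the Cauchy–Schwarz inequality and orthogonality,
$$\frac1{|\mathcal Y|}\le\Pr\big(\mathcal E(X)=\mathcal E(X')\big)=\binom dk^{-2}\,\mathbb E|e_k(z^I)|^2.$$

Apply Lemma 1(i) with $N=k$ and $\rho^2=2k(V_I+2k)$. Lemma 3 and $4kL\le d$ give $\|\rho\|_{L^{2k}}^2\le7kd/L$. Hence
$$\big\||S_I|+\rho\big\|_{L^{2k}}\le\big(\sqrt{2^{11}}+\sqrt7\big)\sqrt{kd/L}\le48\sqrt{kd/L}.$$
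Since $k!\binom dk\ge(7d/8)^k$, we obtain
$$\frac1{|\mathcal Y|}\le\Big(\frac{48^2\,kd/L}{(7d/8)^2}\Big)^k\le\Big(\frac{2^{12}k}{dL}\Big)^k.$$
The theorem follows from $L\ge2^{-14}r\min\{1,d/(kq)\}$. ∎

**Remark 2.** Suppose $k=d^{o(1)}$, $q=d^{1+o(1)}$, and $D\le(1-\epsilon)kq$ for a fixed $\epsilon>0$. Theorem 4 gives $R(D,0)\ge(2-o(1))k\log d$. A Reed–Solomon syndrome with $2k$ symbols, over the smallest prime field of size greater than $\max\{d,q\}$, has this length and is lossless. It is therefore first-order optimal among linear encoders throughout this range of distortions.

**Remark 3.** Suppose the server receives only $\sum_i\mathcal E(X_i)$, and $nkq\le d$. Every vector of $\mathcal X_{d,nk,q}$ is a sum of $n$ local models. Theorem 4 thus applies with $(k,D)$ replaced by $(nk,nD)$, which leaves $r$ unchanged. It gives $\log|G|\ge nk\log(dr/(nk))-26nk$. So no nontrivial distortion allowance avoids paying for the full aggregate sparsity $nk$.

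### B. High Resolution

The next proof starts from the classical fact that a long sequence of generic vectors has a subsequence whose maximal minors all have the same sign [15]. We also control the relative sizes of the minors.

**Theorem 5.** *There is $d_0(k)$ such that, for $d\ge d_0(k)$, $1\le m<2k$, and every $A\in\mathbb Z^{m\times d}$,*
$$\liminf_{q\to\infty}D_A(q)/q\ge k-m/2.$$

*Proof.* We will find a real vector $z$, with at most $k$ positive and at most $k$ negative entries, such that
$$Az=0,\qquad\|z\|_\infty\le1,\qquad\|z\|_1\ge2k-m.\tag{14}$$
This suffices. After fixing the allowed support and signs, these conditions define a rational polytope. So $z$ can be taken rational, say with common denominator $N$. Applying (8) to the positive and negative parts of $N\lfloor q/N\rfloor z$ gives $D_A(q)\ge(q-N)(k-m/2)$.

The conditions other than $Az=0$ define a compact set. By taking limits, it is enough to find $z$ for real matrices whose $m\times m$ minors are all nonzero. Write $\mu(\mathcal T)$ for the absolute value of the minor on the columns $\mathcal T$.

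By Ramsey's theorem, for large $d$ there are $2k$ columns, relabeled $1,\dots,2k$ in order, and a position $i\in[m+1]$ with two properties:

- All $m\times m$ minors of these columns have the same sign.
- For every $\mathcal S=\{s_1<\dots<s_{m+1}\}\subseteq[2k]$, the quantity $\mu(\mathcal S\setminus\{s_l\})$ is maximized at $l=i$.

Let $i'=i+2k-m-1$, $\mathcal B=[i:i']$, and $\mathcal T=[2k]\setminus\mathcal B$. Then $|\mathcal T|=m$, and each $j\in\mathcal B$ has position $i$ in $\mathcal T\cup\{j\}$. For $t\in\mathcal T$, the second property gives
$$\lambda_{j,t}:=\frac{\mu\big((\mathcal T\setminus\{t\})\cup\{j\}\big)}{\mu(\mathcal T)}\in(0,1].$$
By Cramer's rule and the first property, there is a kernel vector $w_j$ supported on $\mathcal T\cup\{j\}$ with $w_j(j)=1$ and
$$w_j(t)=\begin{cases}(-1)^{t-i}\lambda_{j,t},&t<i,\\(-1)^{t-i'}\lambda_{j,t},&t>i'.\end{cases}$$

For $j,j+1\in\mathcal B$, apply the second property to $(\mathcal T\setminus\{t\})\cup\{j,j+1\}$. If $t<i$, then $j+1$ has position $i$, so $\lambda_{j,t}\ge\lambda_{j+1,t}$. If $t>i'$, then $j$ has position $i$, so $\lambda_{j+1,t}\ge\lambda_{j,t}$.

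Now put $z=\sum_{j\in\mathcal B}(-1)^jw_j$. For $t\in\mathcal T$, the number $(-1)^tz(t)$ is an alternating sum of a monotone sequence in $(0,1]$, in which the largest term has positive sign. It therefore lies in $[0,1]$. For $t\in\mathcal B$, we have $(-1)^tz(t)=1$. Thus $z$ has at most $k$ entries of each sign and satisfies (14). ∎

### C. Small Error Probability

Lemma 2 needs every pair of disjoint supports to be separated. To tolerate exceptions, we use the inclusion-matrix method of Frankl and Wilson [16], in the form that compares a family with its shadow [17].

**Theorem 6.** *Let $p$ be a prime with $D/q<p\le k$ and $d\ge2p$. If $\delta\le4^{-p}$, then*
$$R(D,\delta)\ge p\log(d/p)-3p.$$

*Proof.* Call a $p$-set $P$ *good* if the server has error at most $D$ when every client holds $q\mathbf 1_P$. By averaging, fix a seed for which at least a fraction $1-\delta$ of the $p$-sets are good. Disjoint good sets have different encodings, since $2pq>2D$.

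Let $\mathcal H$ consist of the $(2p-1)$-sets all of whose $p$-subsets are good. Since $\binom{2p-1}p\le4^p/2$, a union bound gives $|\mathcal H|\ge\frac12\binom d{2p-1}$. Partition $\mathcal H$ into the classes
$$\mathcal H_g=\{F\in\mathcal H:\mathcal E(q\mathbf 1_F)=g\}.$$
Two members of one class cannot meet in exactly $p-1$ elements. Otherwise, subtracting their common part would leave two disjoint good sets with the same encoding.

Let $M_g$ be the inclusion matrix whose rows are the members of $\mathcal H_g$ and whose columns are the $(p-1)$-sets contained in some member. The $(F,F')$ entry of $M_gM_g^{\mathsf T}$ is $\binom{|F\cap F'|}{p-1}$. For $0\le t\le2p-1$, the number $\binom t{p-1}$ is nonzero modulo $p$ exactly when $t\in\{p-1,2p-1\}$. Hence $M_gM_g^{\mathsf T}$ is diagonal and invertible modulo $p$. So $M_g$ has at least $|\mathcal H_g|$ columns.

If a $(p-1)$-set $Q$ is a column of $M_g$, then $g-\mathcal E(q\mathbf 1_Q)\in\mathcal Y$. Each $Q$ therefore occurs for at most $|\mathcal Y|$ values of $g$. Summing over $g$ gives $|\mathcal H|\le|\mathcal Y|\binom d{p-1}$, and so
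$$|\mathcal Y|\ge\frac{\binom d{2p-1}}{2\binom d{p-1}}=\frac{\binom{d-p+1}p}{2\binom{2p-1}p}\ge\Big(\frac d{8p}\Big)^p.\qquad∎$$

**Corollary 1.** *The limits in (5) hold.*

*Proof.* Suppose $\delta\le4^{-k}$. Apply Theorem 6 with the largest prime $p\le k$, which satisfies $p/k\to1$ by the prime number theorem. The identity encoder and (1) give the matching upper bound.

In the other case, Theorem 3 gives the upper bound, and a routine counting argument gives the lower bound. Put $\lambda=d/k$. Fix a seed that succeeds on the common input $q\mathbf 1_P$ for at least half of the $k$-sets $P$.

Consider an output $qc$ that serves some such $P$. Clipping lets us assume $c\in[0,1]^d$. Then $\sum_jc(j)\le2k$, and every $P$ served by this output has $\sum_{j\in P}c(j)\ge\epsilon k$. Since $\lambda^{c(j)}\le1+\lambda c(j)$, the number of these sets is at most
$$\lambda^{-\epsilon k}\,\frac1{k!}\Big(\sum_j\lambda^{c(j)}\Big)^k\le\lambda^{-\epsilon k}(3e\lambda)^k.$$
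As $\binom dk\ge\lambda^k$, we conclude that $|\mathcal Y|\ge\frac12\lambda^{\epsilon k}(3e)^{-k}$. ∎

## VII. Conclusion and Discussion

When $kq\le d$, the effective sparsity $k-D/q$ is unavailable to a zero-error linear encoder. Such an encoder pays for all $k$ positions, and it saves only about $\log(q/r)$ bits on each value. A nonlinear step, such as the truncation in [1], is therefore necessary in this regime. Linear encoders do benefit from distortion at very high resolution, or when the error probability is not exponentially small in $k$.

Three gaps remain.

1. For $q$ much larger than $d/k$, we have not determined $R(D,0)$. Theorem 4 stops growing with $q$ at a fixed relative distortion. Theorem 2 helps only for exponentially large $q$, and Theorem 5 concerns matrices that do not depend on $q$.
2. The limits in (5) leave open the error probabilities $2^{-ck}$ with $0<c<2$.
3. The upper bound in (3) counts the messages that can occur. Our converse also bounds the uncompressed length $\log|G|$, but we do not claim that it is tight for that length beyond cases such as Remark 2.
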